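# A Short Proof of Recursive Feasibility and Convergence for Robust MPC with Concentric Containers and Varying Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Han, Zhang, Shi and Zhao on robust model predictive control with concentric containers and varying tubes. The controller and hypotheses are theirs: a linear plant with polytopic constraints and model error, an additive disturbance polytope with the origin in its interior, an admissible invariant terminal set, and an initially feasible online problem. The tightened constraints are read as conditions on individual disturbed paths. Recursive feasibility then follows by adding one point to the front of a path, with no algebra of set differences. A scaling argument gives convergence to the closure of the terminal set, a compact neighborhood of the origin, for constant or time-varying model error. It also gives convergence to the smaller set that the original paper obtains under an additional supposition.

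**Index Terms:** robust model predictive control, recursive feasibility, multiplicative disturbance, invariant sets.

## I. Introduction

Model predictive control (MPC) enforces constraints by solving a finite-horizon problem at every sampling instant. For an uncertain plant, robust MPC (RMPC) must come with three guarantees: the constraints hold, the problem stays feasible, and the state approaches a neighborhood of the origin.

These guarantees are harder to obtain for multiplicative disturbance (MD) than for additive disturbance (AD), because the size of MD depends on the trajectory being planned. Han, Zhang, Shi and Zhao [1] confine the predicted states and inputs to scaled copies of one polytope, called containers, whose scales bound the MD. Their controller, CC-VT RMPC, combines these concentric containers with varying tubes. Its three guarantees are their main result [1, Theory 1].

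Two styles of proof are common for such results. The first compares consecutive nominal trajectories and checks that the constraint tightening absorbs their difference. It is used for AD in [2] and for state-dependent uncertainty in [3]. The second works with what the disturbed system can reach, either through disturbance realizations [4] or through tubes [5], [6]. A concise recent version for a fixed disturbance set appears in [7, Sec. 3].

The proof in [1, Appendix A], the only earlier one known to us for CC-VT RMPC, follows the first style. It estimates the shift of the nominal trajectory, derives a cancellation identity for the error sets, and runs three chains of set inclusions. Its convergence step evaluates the constraints at a limit $x(\infty)$, which need not exist under persistent disturbance.

In this paper the theorem is proved in the second style. The contributions are the following.

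- Constraint satisfaction and recursive feasibility are obtained from one statement about paths. Only the definition of the Pontryagin difference is used.
- Convergence to a compact neighborhood is proved from the terminal assumption of [1] and the fact that the AD set contains a ball. No limit of the state is presumed.
- Under the same hypotheses, the sharper limit set described after Theory 1 in [1] is justified. The smallest possible limit set for arbitrarily time-varying model error is also identified.

Several ingredients are classical. Shifting a plan and appending the terminal feedback is standard, and our path argument is a pointwise form of the reasoning in [4]–[7]. The cost decrease and the comparison with the linear feedback follow Chisci, Rossiter and Zappa [2]. The link between invariance under a full-dimensional disturbance and contraction belongs to set-theoretic control [8], [9]. For minimal invariant sets of stable difference inclusions, see [10], [11]. What is offered here is the reduction of the theorem of [1] to these ideas, with every step proved.

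Section II states the problem. Section III recalls the controller and states the theorem, which is proved in the Appendix. Section IV refines the limit set, Section V gives an example, Section VI compares the proofs, and Section VII concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, $\mathbb B$ the closed unit ball, and $\|v\|_\psi^2=v'\psi v$. The pair $(x,u)$ is a stacked column vector. Closure is written $\operatorname{cl}$, and $\operatorname{dist}(x,\mathbb X)=\inf_{y\in\mathbb X}|x-y|$. The Minkowski sum is $\oplus$, and $x\in\mathbb X\ominus\mathbb Y$ means $x\oplus\mathbb Y\subseteq\mathbb X$. Products of sets are taken elementwise. A polytope is a bounded polyhedron.

## II. Problem Formulation and Preliminaries

The plant is

$$x(t+1)=A_nx(t)+B_nu(t)+w(t)+\Delta P(t)\,\big(x(t),u(t)\big),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and model error $\Delta P=[\Delta A\ \ \Delta B]$. It must satisfy

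$$\big(x(t),u(t)\big)\in\mathbb Z.\tag{2}$$

For a fixed gain $K$, write

$$A=A_n+B_nK,\qquad \Pi=\begin{bmatrix}I\\K\end{bmatrix},\qquad A_\Delta=A+\Delta P\,\Pi,\qquad B_\Delta=B_n+\Delta B.$$

The assumptions are those of [1].

**(A1)** $\mathbb Z$ is a polyhedron and $0\in\operatorname{int}\mathbb Z$.

**(A2)** $w(t)\in\mathbb W$, a polytope with $0\in\operatorname{int}\mathbb W$.

**(A3)** $\Delta P(t)\in\mathbb P_\Delta$, a polytope with $0\in\operatorname{int}\mathbb P_\Delta$.

**(A4)** $A_\Delta$ is Schur for each $\Delta P\in\mathbb P_\Delta$.

With $u=Kx+v$, one step of (1) can be written in two ways:

$$x^+=Ax+B_nv+w+\Delta P\,(x,u)=A_\Delta x+B_\Delta v+w.\tag{3}$$

A set $\Omega$ is called *invariant* if it is non-empty and $A_\Delta\Omega\oplus\mathbb W\subseteq\Omega$ for all $\Delta P\in\mathbb P_\Delta$.

## III. Formulation and Analysis of CC-VT RMPC

This section rewrites the online constraints in terms of paths, draws one consequence of the terminal assumption, and states the theorem.

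### A. Containers, Tubes and Paths

The container is a polytope $\mathbb Z_m\subset\mathbb R^{n+m}$ with $0\in\operatorname{int}\mathbb Z_m$. Put $\mathbb D=\mathbb P_\Delta\mathbb Z_m$. For $\lambda\ge0$ and $\Delta P\in\mathbb P_\Delta$,

$$z\in\lambda\mathbb Z_m\ \Longrightarrow\ \Delta P\,z\in\lambda\mathbb D.\tag{4}$$

Everything below also holds if $\mathbb D$ denotes the convex hull of $\mathbb P_\Delta\mathbb Z_m$, which is the set computed in [1].

Fix a horizon $N\ge1$ and a terminal set $\mathbb S_\infty$. A *plan* is a sequence $(v_k,\lambda_k)_{k=0}^{N-1}$ with $v_k\in\mathbb R^m$ and $\lambda_k\ge0$. At a state $x$, it generates nominal states and error sets by

$$\begin{aligned}\bar x_0&=x,&\bar x_{k+1}&=A\bar x_k+B_nv_k,\\ \mathbb E_0&=\{0\},&\mathbb E_{k+1}&=A\mathbb E_k\oplus\mathbb W\oplus\lambda_k\mathbb D.\end{aligned}\tag{5}$$

The plan is *feasible at $x$* if

$$\begin{aligned}(\bar x_k,K\bar x_k+v_k)&\in(\mathbb Z\ominus\Pi\mathbb E_k)\cap(\lambda_k\mathbb Z_m\ominus\Pi\mathbb E_k),\quad 0\le k<N,\\ \bar x_N&\in\mathbb S_\infty\ominus\mathbb E_N.\end{aligned}\tag{6}$$

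These are constraints (20)–(21) of [1].

A *path* of the plan from $x$ is any sequence $\xi_0=x,\xi_1,\dots,\xi_N$ such that

$$\xi_{k+1}\in(A\xi_k+B_nv_k)\oplus\mathbb W\oplus\lambda_k\mathbb D.\tag{7}$$

**Lemma 1.** A plan is feasible at $x$ if and only if every path of it from $x$ ends in $\mathbb S_\infty$ and satisfies, for $0\le k<N$,

$$(\xi_k,K\xi_k+v_k)\in\mathbb Z\cap\lambda_k\mathbb Z_m.\tag{8}$$

*Proof.* Put $e_k=\xi_k-\bar x_k$. Being a path means that $e_0=0$ and $e_{k+1}\in Ae_k\oplus\mathbb W\oplus\lambda_k\mathbb D$. By (5), $e_k$ therefore ranges exactly over $\mathbb E_k$. Since $(\xi_k,K\xi_k+v_k)=(\bar x_k,K\bar x_k+v_k)+\Pi e_k$, the claim is the definition of $\ominus$. ∎

### B. Terminal Constraints

Let $\mathbb X_{xu}=\{x:\Pi x\in\mathbb Z\}$ and $\mathbb X_m=\{x:\Pi x\in\mathbb Z_m\}$. The first set is closed and the second is a polytope. The terminal assumption of [1] is as follows, where $\gamma_\infty\ge0$ is the least scale for which (ii) holds.

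**(A5)** (i) $\mathbb S_\infty\subseteq\mathbb X_{xu}$; (ii) $\mathbb S_\infty\subseteq\gamma_\infty\mathbb X_m$; (iii) $A\mathbb S_\infty\oplus\mathbb W\oplus\gamma_\infty\mathbb D\subseteq\mathbb S_\infty$.

By (4),

$$x\in\lambda\mathbb X_m\ \Longrightarrow\ A_\Delta x\in Ax\oplus\lambda\mathbb D.\tag{9}$$

Hence a non-empty $\mathbb S_\infty$ satisfying (A5) is bounded and invariant. This alone forces exponential decay.

**Lemma 2.** Let (A2) hold and let $\mathbb S$ be a bounded invariant set. There are $c>0$ and $\rho\in(0,1)$ such that every product of $k\ge0$ matrices from $\{A_\Delta:\Delta P\in\mathbb P_\Delta\}$ has norm at most $c\rho^k$. Moreover, $\mathbb W\subseteq\operatorname{cl}\mathbb S$.

*Proof.* Choose $r,R>0$ with $r\mathbb B\subseteq\mathbb W$ and $\mathbb S\subseteq R\mathbb B$, and put $\rho=R/(R+r)$. If $y\in A_\Delta\mathbb S$, then $y\in\mathbb S$, so $(r/R)y\in\mathbb W$. Using this vector as the disturbance gives

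$$y/\rho=y+(r/R)y\in\mathbb S.$$

Thus each $A_\Delta/\rho$ maps $\mathbb S$ into itself, and so does every product of such matrices. The set $\mathbb S$ contains a ball $y\oplus r\mathbb B$ and has diameter at most $2R$. These products therefore have norm at most $c=R/r$.

Finally, fix $\Delta P\in\mathbb P_\Delta$, $x\in\mathbb S$ and $w\in\mathbb W$. The points $A_\Delta^kx+w$, $k\ge1$, lie in $\mathbb S$ and tend to $w$. ∎

### C. RMPC Controller

For a weight $\psi\succ0$, the online problem $\mathbb{QP}(x)$ is

$$J^*(x)=\min\Big\{\sum_{k=0}^{N-1}\|v_k\|_\psi^2\ :\ (v_k,\lambda_k)_{k=0}^{N-1}\text{ is feasible at }x\Big\}.\tag{10}$$

The controller applies

$$u(t)=Kx(t)+v(t),\tag{11}$$

where $v(t)$ is the entry $v_0$ of an optimal plan at $x(t)$. As in [1], this definition presupposes that the minimum is attained whenever the problem is feasible.

**Remark 1.** Attainment is automatic when $\mathbb S_\infty$ is a polytope, as it is in the construction of [1]. The conditions of Lemma 1 then need checking only at the finitely many vertices of $\mathbb W$ and of the convex hull of $\mathbb D$. They are linear in the plan, so the feasible sequences $(v_k)$ form a projection of a polyhedron. A positive definite quadratic attains its minimum on this closed set.

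**Theorem 1.** Let (A1)–(A5) hold and let system (1) be controlled by (11). Suppose that $\mathbb{QP}(x(t))$ is feasible. Then, for all sequences $w(\cdot)$ in $\mathbb W$ and $\Delta P(\cdot)$ in $\mathbb P_\Delta$:

(i) *(robust constraint satisfaction)* (2) holds at time $t$;

(ii) *(robust recursive feasibility)* $\mathbb{QP}(x(t+1))$ is feasible;

(iii) *(robust stability)* $\operatorname{dist}(x(s),\Omega)\to0$ as $s\to\infty$ for every invariant set $\Omega$. In particular, the state converges to $\operatorname{cl}\mathbb S_\infty$, which is a compact neighborhood of the origin contained in $\mathbb X_{xu}$.

*Proof.* The proof is given in the Appendix. ∎

## IV. Refinement of the Limit Set

Theorem 1 already contains [1, Theory 1]. This section applies part (iii) to two smaller sets.

### A. The Set Determined by the Container

For $\lambda\ge0$, let

$$\mathbb F(\lambda)=\bigcup_{k\ge1}\ \bigoplus_{i=0}^{k-1}A^i(\mathbb W\oplus\lambda\mathbb D),\qquad \lambda^\infty=\min\{\lambda\ge0:\mathbb F(\lambda)\subseteq\lambda\mathbb X_m\}.$$

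This is how we read (28) of [1], with infinite sums and with the powers of $A$ acting on both disturbance terms. Convergence to $\mathbb F(\lambda^\infty)$ is asserted there after supposing that $x(\infty)\in\lambda^\infty\mathbb X_m$. The supposition can be dropped.

**Theorem 2.** Under the hypotheses of Theorem 1, the minimum $\lambda^\infty$ exists, $\lambda^\infty\le\gamma_\infty$, and $\operatorname{dist}(x(s),\mathbb F(\lambda^\infty))\to0$.

*Proof.* The set $\operatorname{cl}\mathbb S_\infty$ contains $0$ and inherits (A5)(ii)–(iii). By induction on $k$, it follows that $\mathbb F(\gamma_\infty)\subseteq\operatorname{cl}\mathbb S_\infty\subseteq\gamma_\infty\mathbb X_m$.

The condition $\mathbb F(\lambda)\subseteq\lambda\mathbb X_m$ is a family of non-strict linear inequalities in $\lambda$, one for each facet of $\mathbb X_m$ and each finite sequence in $\mathbb W\times\mathbb D$. Its non-negative solutions form a closed set containing $\gamma_\infty$, so the minimum exists.

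By construction, $A\mathbb F(\lambda)\oplus\mathbb W\oplus\lambda\mathbb D\subseteq\mathbb F(\lambda)$. With (9), this makes $\mathbb F(\lambda^\infty)$ invariant, and Theorem 1(iii) applies. ∎

### B. The Smallest Limit Set

Let $\mathbb M$ be the set of states reachable from $0$ under $y^+=A_\Delta y+w$, with $w\in\mathbb W$ and $\Delta P\in\mathbb P_\Delta$ chosen freely at each step. This is the usual construction of the minimal invariant set [10], [11].

**Theorem 3.** Let (A1)–(A5) hold with $\mathbb S_\infty\ne\emptyset$, and let (1) be controlled by (11). A closed set $\mathbb C$ satisfies $\operatorname{dist}(x(s),\mathbb C)\to0$ for all feasible initial states and all admissible time-varying $w$ and $\Delta P$ if and only if $\mathbb M\subseteq\mathbb C$.

*Proof.* The set $\mathbb M$ is invariant, so Theorem 1(iii) gives sufficiency.

For necessity, start in $\mathbb S_\infty$. There the constant plan $(0,\gamma_\infty)$ is feasible by Lemma 1 and (A5), and it costs zero. Hence $v\equiv0$ and the state stays in $\mathbb S_\infty\subseteq R\mathbb B$.

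Let $p\in\mathbb M$ be reached from $0$ by a finite disturbance sequence. For $j=1,2,\dots$ in turn, apply $j$ steps with $w=0$ and $\Delta P=0$, followed by that sequence. By linearity and Lemma 2, the state after the $j$th block is within $c\rho^jR$ of $p$. Therefore $p\in\mathbb C$. ∎

## V. Numerical Example

Take the scalar system with $A_n=B_n=1$, $K=-1/2$ and $|\Delta A|,|\Delta B|,|w|\le0.1$. Let $\mathbb Z=\{(x,u):|u|\le1\}$ and $\mathbb Z_m=[-1,1]^2$. Then

$$\mathbb D=[-0.2,0.2],\qquad\mathbb X_m=[-1,1],\qquad A_\Delta\in[0.35,0.65].$$

The set $\mathbb S_\infty=\mathbb X_{xu}=[-2,2]$ satisfies (A5) with $\gamma_\infty=2$, because $1+0.1+0.4\le2$.

The interval $\mathbb F(\lambda)$ has half-width $0.2+0.4\lambda$. Thus $\lambda^\infty=1/3$, and Theorem 2 gives convergence to $[-1/3,1/3]$. Theorem 3 gives the smallest limit set, $[-2/7,2/7]$, since $0.1/(1-0.65)=2/7$.

Convergence must be understood as convergence to a set. With $\Delta P=0$, $w(t)=0.1(-1)^t$ and $x(0)=-1/15$, the closed-loop state is $x(t)=(-1)^{t+1}/15$, so $x(\infty)$ does not exist.

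## VI. Discussion

Table I compares the two proofs.

**Table I. Ingredients of the two proofs**

| Ingredient | [1, Appendix A] | This paper |
|---|---|---|
| Estimate between consecutive nominal trajectories | used | not used |
| Closed formula for the error sets | used | not used |
| Cancellation $(\mathbb X\oplus\mathbb Y)\ominus\mathbb Y=\mathbb X$ for convex sets | used | not used |
| Verification of the shifted plan | three inclusion chains | one path |
| Passage from $v\to0$ to the state | presumes $x(\infty)$ | Lemma 2 |
| Limit set obtained | $\mathbb X_{xu}$ | every invariant set |

The saving comes from the choice of variables. The nominal states and error sets are reset at every sampling instant, so a proof that tracks them must show that their changes compensate each other. Conditions (7) and (8) do not refer to the instant at which planning began, so nothing needs compensating. For the same reason, no comparison of successive tube sizes, as in [3, Thm. 1], is required. Convexity plays no part in the proof of Theorem 1.

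Lemma 2 serves only to strengthen the conclusion of [1, Appendix A]. If $\varepsilon\mathbb B\subseteq\mathbb Z$ with $\varepsilon>0$, then (2) and the convexity of $\mathbb Z$ give

$$x(s)\in\big(1+|v(s)|/\varepsilon\big)\,\mathbb X_{xu}.$$

Together with $v(s)\to0$, this is a precise form of that conclusion. However, $\mathbb X_{xu}$ can be unbounded, for instance when only the input is constrained and $m<n$.

The usual routes to a bounded limit set start from other hypotheses. The stability arguments in [3] and [7] use a stage cost that penalizes the state, which (10) does not. The convergence result in [11] assumes stability under switching, which does not follow from (A4). For example, all convex combinations of

$$\begin{bmatrix}0&3/2\\0&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&0\\3/2&0\end{bmatrix}$$

have spectral radius at most $3/4$, while the product of the two has eigenvalue $9/4$. Lemma 2 obtains stability under switching from (A2) and (A5), and (A4) is never used.

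## VII. Conclusion

The three guarantees of CC-VT RMPC have been proved under their original hypotheses from two observations. A path of the shifted plan continues a path of the previous plan, which gives recursive feasibility. The AD set leaves room to scale up the closed-loop matrices without leaving the terminal set, which turns the cost decrease into convergence. The results of [1] on optimizing the container are separate and have not been treated here.

## Appendix

### A. Proof of Theorem 1

Let $(v_k,\lambda_k)_{k=0}^{N-1}$ be the optimal plan used at time $t$, and put $\xi_0=x(t)$.

**(i)** By Lemma 1, (8) holds for $k=0$. That is, $(x(t),u(t))\in\mathbb Z\cap\lambda_0\mathbb Z_m$.

**(ii)** By this inclusion, (3) and (4), the point $\xi_1=x(t+1)$ satisfies (7) for $k=0$. Set $(v_N,\lambda_N)=(0,\gamma_\infty)$, and let $\xi_1,\dots,\xi_{N+1}$ be any path of the shifted plan $(v_k,\lambda_k)_{k=1}^{N}$ from $x(t+1)$.

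Then $\xi_0,\xi_1,\dots,\xi_N$ is a path of the old plan. So (8) holds for $k<N$, and $\xi_N\in\mathbb S_\infty$. By (A5), (8) also holds for $k=N$, and $\xi_{N+1}\in\mathbb S_\infty$. The shifted plan is therefore feasible by Lemma 1.

**(iii)** Take $t=0$. By (ii), the problem is feasible at every time $s\ge0$, and the shifted plan gives

$$0\le J^*(x(s+1))\le J^*(x(s))-\|v(s)\|_\psi^2.$$

Hence $v(s)\to0$. Feasibility makes $\mathbb S_\infty$ non-empty, so Lemma 2 applies to it.

Given an invariant set $\Omega$, choose $y(0)\in\Omega$ and drive it with the disturbances that act on the plant:

$$y(s+1)=A_\Delta(s)y(s)+w(s).$$

Then $y(s)\in\Omega$ for all $s$. By (3), the difference $\delta=x-y$ obeys $\delta(s+1)=A_\Delta(s)\delta(s)+B_\Delta(s)v(s)$. With $b=\max_{\Delta P\in\mathbb P_\Delta}\|B_\Delta\|$, Lemma 2 gives

$$\operatorname{dist}(x(s),\Omega)\le|\delta(s)|\le c\rho^s|\delta(0)|+cb\sum_{j=0}^{s-1}\rho^j\,|v(s-1-j)|.$$

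The right side tends to zero because $v(s)\to0$ and $\sum_j\rho^j<\infty$.

In particular this holds for $\Omega=\mathbb S_\infty$. Its closure is compact and lies in $\mathbb X_{xu}$ by (A5). By Lemma 2 it contains $\mathbb W$, so it is a neighborhood of the origin. ∎
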